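# Log-SOS-Concave Maximum Likelihood under Carleman's Condition: Sharp Worst-Case Rates and Degree Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q$ be a distribution on $\mathbb R^p$ with finite mean that is not supported by a hyperplane. We bound the log-likelihood lost when log-concave densities are replaced by densities $e^{-P}$ with $P$ an sos-convex polynomial of degree at most $d$. Let $N_d$ be the $d$-th partial sum of Carleman's series for the standardized moments of $Q$. Once $N_d$ exceeds a constant, the loss is at most $C\log N_d/N_d$, with both constants depending only on $p$. This order is attained in the worst case under every log-convex bound on the moments whose first term is at least $16p$. Convergence therefore holds throughout such a class exactly when its Carleman series diverges. For samples of size $n$, the loss vanishes uniformly in the data exactly when $d_n/n\to\infty$. For $\alpha\ge1$, the estimator is consistent for the log-concave projection of every such $Q$ with a finite $\alpha$-th moment exactly when $\liminf d_n/n^{1/\alpha}>0$.

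## 1. Introduction and Motivation

Given a distribution $Q$ on $\mathbb R^p$ and a class $\mathcal F$ of densities, shape-constrained maximum likelihood solves

$$\max_{f\in\mathcal F}\int\log f\,dQ .$$

When $Q$ is an empirical measure and $\mathcal F$ consists of all log-concave densities, the solution is the estimator of Cule, Samworth and Stewart (2010). Dümbgen, Samworth and Schuhmacher (2011) showed that a solution, the *log-concave projection*, exists exactly when $Q$ has a finite mean and is not supported by a hyperplane.

Hu, Cytrynbaum and Choe (n.d.) restrict $\mathcal F$ to densities $e^{-P}$ with $P$ an sos-convex polynomial of bounded degree, a constraint that is semidefinite representable. Their Theorem 5.1 concerns one fixed sample. It says that the optimal likelihood tends to the log-concave optimum as the degree grows, and that some log-sos-concave densities converge in distribution to the log-concave estimator. For $p>1$ it assumes that sos-convex polynomials are dense among convex functions on compact convex sets. It gives no rate, and it leaves open the convergence of the estimator itself.

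The denseness assumption is known to hold. Shvedov (1982) proved denseness of convex polynomials, and the sos version follows from the perturbations of Lasserre and Netzer (2007); see Gammer (2026, Section 2). Bondarenko, Prymak and Shevchuk (2026) give quantitative convex approximation on a ball. Curmei and Hall (2020) prove consistency of sos-constrained regression on a box. These results concern a fixed compact set. They do not determine what happens when the sample and the degree grow together, since the data may then spread over all of $\mathbb R^p$.

We extend the theorem of Hu, Cytrynbaum and Choe from a fixed sample to general distributions, in every fixed dimension. Theorem 4.1 gives the exact worst-case order of the likelihood loss under log-convex moment bounds. Its upper bound also controls the Kullback–Leibler divergence between the two optimizers. Theorem 5.1 below deduces how fast the degree must grow with the sample size.

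The link between Carleman's series and *unconstrained* polynomial approximation is classical (Mergelyan 1956; Koosis 1988), and Koehler and Wu (2025) give a quantitative version. Our main step, Proposition 4.3, constructs approximations that are sos-convex and lie above a given convex function on the whole space. Adding a radial polynomial to restore convexity is an idea of Shvedov, and Gammer combines it with diagonal dominance to obtain an sos certificate. Here that correction must be small against a measure known only through its moments. Our lower bounds use the classical Poisson integral estimate from Bernstein's weighted approximation problem.

Unless stated otherwise, $c,C,N_0$ denote positive constants depending only on $p$. We enlarge $N_0$ finitely many times.

## 2. Convexity and SOS Certificates

A polynomial is *sos* if it is a sum of squares of real polynomials. Nonnegative univariate polynomials are sos, and the sos polynomials of bounded degree form a closed cone.

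**Definition 2.1** (Helton and Nie 2010). A symmetric polynomial matrix $S(x)$ is an *sos-matrix* if $y^TS(x)y$ is sos in $(x,y)$. A polynomial $P$ is *sos-convex* if $\nabla^2P$ is an sos-matrix.

Sos-convexity implies convexity and is preserved by affine changes of variable. We need three elementary certificates.

**Lemma 2.2.**

(a) *Let $G_1,\dots,G_p$ be complex and $w_1,\dots,w_p$ real univariate polynomials with $|G_l|\le w_l$ on $\mathbb R$. For $z\in\mathbb C$, both polynomials*
$$2^p|z|\prod_l w_l(x_l)\pm\operatorname{Re}\Big(z\prod_lG_l(x_l)\Big)$$
*are sos.*

(b) *If $E$ is a symmetric $p\times p$ polynomial matrix and all $\Gamma\pm E_{jk}$ are sos, then $E+p\Gamma I$ is an sos-matrix.*

(c) *If $\Gamma$ is a polynomial in $|x|^2$ with nonnegative coefficients, then $\nabla^2\big((1+|x|^2)\Gamma\big)-\Gamma I$ is an sos-matrix.*

*Proof.* (a) For real $G_l$, each $w_l\pm G_l$ is sos. Induction with the identity
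$$2(w_1w_2\pm G_1G_2)=(w_1+G_1)(w_2\pm G_2)+(w_1-G_1)(w_2\mp G_2)$$
shows that $\prod w_l\pm\prod G_l$ is sos. In general, split each $G_l$ into real and imaginary parts. This gives $2^p$ real products with coefficients of modulus at most $|z|$.

(b) We have
$$4y^T(E+p\Gamma I)y=\sum_{j,k}\big[(\Gamma+E_{jk})(y_j+y_k)^2+(\Gamma-E_{jk})(y_j-y_k)^2\big].$$

(c) Use $\nabla^2|x|^{2k}=2k|x|^{2k-2}I+2k(2k-2)|x|^{2k-4}xx^T$. ∎

For the lower bounds we recall two growth estimates for a nonzero real univariate polynomial $u$ of degree at most $d$. They are the inequalities of Chebyshev and Poisson:

$$|u(t)|\le(2|t|/a)^d\max_{[-a,a]}|u|\qquad(t\in\mathbb R,\ |t|\ge a>0),\tag{2.1}$$

$$\log|u(z)|\le\frac{|\operatorname{Im}z|}{\pi}\int_{\mathbb R}\frac{\log|u(t)|}{|t-z|^2}\,dt\qquad(z\notin\mathbb R).\tag{2.2}$$

The Poisson integral of $\log(1+t^2)$ is $2\log|z+i|$ in the upper half-plane.

## 3. The Log SOS-Concave Likelihood Problem for a General Distribution

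Let $\mathcal Q$ be the set of distributions on $\mathbb R^p$ with finite mean that are not supported by a hyperplane. For $Q\in\mathcal Q$ and convex $s$, put

$$J(s,Q)=\int s\,dQ+\log\int_{\mathbb R^p}e^{-s}\,dx .$$

This is the negative log-likelihood of the density proportional to $e^{-s}$. It is convex in $s$ and unchanged by adding constants to $s$.

Let $L(Q)$ be the supremum of $\int\log f\,dQ$ over log-concave densities, which we take to be upper semicontinuous. For $d\ge2$, define

$$L_d(Q)=-\inf\{J(P,Q):P\text{ sos-convex},\ \deg P\le d\},\qquad \Delta_d(Q)=L(Q)-L_d(Q).$$

The loss $\Delta_d(Q)\in[0,\infty]$ is nonincreasing in $d$ and invariant under invertible affine maps. Write $\operatorname{Ent}(f)=-\int f\log f$. We use the following known facts.

**(F1)** (Dümbgen et al. 2011, Theorems 2.2 and 2.15, Remark 2.3.) The value $L(Q)$ is finite and is attained by a unique density $f_Q$. For convex $h$ we have $\int hf_Q\le\int h\,dQ$; in particular the means agree. If $Q_n$ is the empirical measure of an i.i.d. sample from $Q$, then almost surely $Q_n\in\mathcal Q$ for large $n$ and $\|f_{Q_n}-f_Q\|_1\to0$.

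**(F2)** (Kim and Samworth 2016, Theorem 5(a) of the arXiv version.) There are $A,B>0$, depending only on $p$, such that every log-concave density with mean zero and identity covariance is at most $e^{B-A|x|}$.

**(F3)** (Cule and Samworth 2010, Proposition 2.) If log-concave densities $g_j$ converge in distribution to a density $g$, then $g_j\to g$ almost everywhere, and $\int e^{a|x|}|g_j-g|\to0$ for some $a>0$.

In (F3) the means and covariances therefore converge. By (F2), the $g_j$ have a common exponential envelope, so $\operatorname{Ent}(g_j)\to\operatorname{Ent}(g)$ by dominated convergence.

**Lemma 3.1.** *For $Q\in\mathcal Q$ we have $L(Q)=-\operatorname{Ent}(f_Q)$. If $\int|x|^d\,dQ<\infty$, then $L_d(Q)$ is attained by a unique density $f_{Q,d}$, we have $L_d(Q)=-\operatorname{Ent}(f_{Q,d})$, and*

$$\tfrac12\|f_{Q,d}-f_Q\|_1^2\le \mathrm{KL}(f_Q\,\|\,f_{Q,d})\le\Delta_d(Q).\tag{3.1}$$

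*Proof.* Take a minimizing sequence $P_j$ with $P_j(0)=0$. If $U$ is uniform on a ball $D$, Jensen's inequality gives
$$J(P_j,Q)\ge\int P_j\,dQ-\int P_j\,dU+\log\operatorname{vol}D.$$
Suppose the coefficients of $P_j$ are unbounded. After rescaling, a subsequence converges to a nonzero convex polynomial $P$ with $P(0)=0$ and $\int P\,dQ\le\int P\,dU$ for every ball. Thus $\int P\,dQ\le\inf P$. It follows that $P$ is constant on the convex hull of the support of $Q$, which has interior. Hence $P=0$, a contradiction.

A subsequence of $P_j$ therefore converges, and its limit is a minimizer by Fatou's lemma. The equality case of Hölder's inequality gives uniqueness up to a constant.

Let $e^{-s}$ be either $f_Q$ or $f_{Q,d}$. The function $\lambda\mapsto J(\lambda s,Q)$ is minimized at $\lambda=1$, and differentiating gives $\int s\,dQ=\int se^{-s}$. This proves both entropy identities. Finally, with $P=-\log f_{Q,d}$, (F1) gives
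$$\mathrm{KL}(f_Q\|f_{Q,d})=L(Q)+\int Pf_Q\le L(Q)+\int P\,dQ=\Delta_d(Q).$$
The first inequality in (3.1) is Pinsker's. ∎

Hu, Cytrynbaum and Choe also allow the densities to be restricted to a convex set $K$ containing the data. This can only decrease $J$, so our upper bounds on $\Delta_d$ apply to that version too. Our lower bounds concern $K=\mathbb R^p$.

## 4. Statistical Properties of the Log SOS-Concave Optimizer

For $Q\in\mathcal Q$ with mean $\mu$, define

$$\sigma(Q)=\min_{|v|=1}\int|\langle v,x-\mu\rangle|\,dQ,\qquad m_k(Q)=\frac{\int|x-\mu|^k\,dQ}{\sigma(Q)^k},\qquad N_d(Q)=\sum_{k=1}^dm_k(Q)^{-1/k}.$$

The scale $\sigma(Q)>0$ is the one used by Barber and Samworth (2021). Each $m_k$ lies in $[1,\infty]$, and an infinite moment contributes zero to $N_d$.

Call a sequence $M=(M_k)_{k\ge0}$ of positive reals *admissible* if it is log-convex, $M_0=1$ and $M_1\ge16p$. Put

$$\mathcal Q(M)=\{Q\in\mathcal Q:m_k(Q)\le M_k\text{ for all }k\},\qquad N_d(M)=\sum_{k=1}^dM_k^{-1/k}.$$

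**Theorem 4.1.** *For every $p\ge1$ there are $c,C,N_0>0$ with the following properties.*

(i) *If $Q\in\mathcal Q$ and $N=N_d(Q)\ge N_0$, then*
$$\Delta_d(Q)\le C\,\frac{\log N}{N}.$$

(ii) *If $M$ is admissible and $N=N_d(M)\ge N_0$, then*
$$c\,\frac{\log N}{N}\le\sup_{Q\in\mathcal Q(M)}\Delta_d(Q)\le C\,\frac{\log N}{N}.$$

(iii) *Let $M$ be admissible. If $\sum_kM_k^{-1/k}=\infty$, then $\Delta_d(Q)\to0$ and $\|f_{Q,d}-f_Q\|_1\to0$ uniformly on $\mathcal Q(M)$. If the series converges, there is $Q\in\mathcal Q(M)$ for which $\inf_d\Delta_d(Q)>0$ and $f_{Q,d}$ does not converge to $f_Q$ even in distribution.*

*The lower bounds on $\Delta_d$ remain true if all convex polynomials of degree at most $d$ are allowed.*

For a fixed sample in $\mathcal Q$, the sum $N_d$ grows linearly in $d$. Part (i) and (3.1) then give both conclusions of Hu, Cytrynbaum and Choe in every dimension, with convergence of the estimator itself in total variation.

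For $M_k=(Rk^\beta)^k$ with fixed $R\ge16p$, the theorem gives the following orders as $d\to\infty$.

| Moment growth | Worst-case loss |
|---|---|
| $\beta=0$ (bounded support) | $\log d/d$ |
| $\beta=1/2$ (sub-Gaussian) | $\log d/\sqrt d$ |
| $\beta=1$ (sub-exponential) | $\log\log d/\log d$ |
| $\beta>1$ | bounded away from zero |

We prove (i) in Sections 4.1–4.3 and the remaining parts in Section 4.4.

For (i), translate and rescale so that $\mu=0$ and $\sigma(Q)=1$. We may assume $m_d<\infty$. Otherwise replace $d$ by the largest order of a finite moment, which leaves $N$ unchanged. Note that $d\ge N\ge N_0$. Put

$$\nu_k=m_k/m_{k-1},\qquad q=8p,\qquad R=\nu_{2q},\qquad\tau=N/(8e^2q).$$

Moments are log-convex, so $1\le\nu_1\le\dots\le\nu_d$ and $m_k\le R^k$ for $k\le2q$. Write $\|\cdot\|_{r,Q}$ for the norm of $L^r(Q)$.

### 4.1. Polynomial substitutes for exponentials

**Lemma 4.2.** *There are a complex polynomial $\varphi$ and an even polynomial $\rho$ with nonnegative coefficients, both of degree at most $d/(4p)$, with the following properties. For $a=0,1,2$ we have $\varphi^{(a)}(0)=i^a$ and*

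$$|\varphi^{(a)}(u)-i^ae^{iu}|\le\rho(t)\qquad(u,t\in\mathbb R,\ |u|\le\tau|t|).\tag{4.1}$$

*Moreover,*
$$\|\rho(|x|)\|_{4p,Q}\le(NR)^{-4p-7}.\tag{4.2}$$

*Proof.* Let $b=4p+10$, and let $j_0$ be the least integer with $2^{j_0}\ge b\log_2(NR)$. Carleman's inequality gives
$$N=\sum_{k\le d}(\nu_1\cdots\nu_k)^{-1/k}\le e\sum_{k\le d}1/\nu_k.$$
The terms $1/\nu_k$ with $k<q2^{j_0+1}$ sum to at most $2q+4qb\log_2(NR)/R\le C\log N$. Hence, for $N\ge N_0$,

$$\sum_{k=q2^{j_0+1}}^d\frac1{\nu_k}\ge\frac N{2e}.$$

Let $j_1\ge j_0$ be the largest integer with $q2^{j_1+1}\le d$. For $j_0\le j\le j_1$, put
$$\lambda_j=\nu_{q2^{j+1}},\qquad \beta_j=\frac{2^j}{2e\lambda_j},\qquad\beta=\sum_j\beta_j .$$
Grouping the preceding sum into dyadic blocks bounds it by $4eq\beta$. Thus $\beta\ge\tau$.

Let $E_j$ be the Taylor polynomial of $e^{iu}$ of degree $2^j-1$. For real $u$ its error is at most $(e|u|/2^j)^{2^j}$. Define $\psi(u)=\prod_jE_j(\beta_ju/\beta)$. For $|u|\le\tau|t|$,

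$$|\psi(u)-e^{iu}|\le\rho_0(t):=\prod_j\Big(1+\Big(\frac{t}{2\lambda_j}\Big)^{2^j}\Big)-1 .$$

The terms of $\rho_0$ are indexed by nonempty sets $S\subset\{j_0,\dots,j_1\}$. They have distinct degrees $k=\sum_{j\in S}2^j\ge2^{j_0}$. Split the product $m_{qk}=\nu_1\cdots\nu_{qk}$ into consecutive blocks of lengths $q2^j$, taking $j\in S$ in increasing order. The block for $j$ ends before the index $q2^{j+1}$, so
$$m_{qk}\le\prod_{j\in S}\lambda_j^{q2^j}.$$
The corresponding term of $\rho_0(|x|)$ therefore has $L^q(Q)$ norm at most $2^{-k}$. Summing gives $\|\rho_0(|x|)\|_{q,Q}\le2(NR)^{-b}$.

Define $\varphi$ by $\varphi''=-\psi$, $\varphi(0)=1$ and $\varphi'(0)=i$, and let $\rho(t)=(1+\tau^2t^2)\rho_0(t)$. Integrating twice gives (4.1). Both degrees are at most $d/q+2\le d/(4p)$. By Hölder's inequality,
$$\|\rho(|x|)\|_{4p,Q}\le(1+N^2R^2)\cdot2(NR)^{-b},$$
which implies (4.2). ∎

### 4.2. Approximation from above by sos-convex polynomials

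Write $h^\delta(x)=\max_{|z|\le\delta}h(x+z)$.

**Proposition 4.3.** *There is $C_1=C_1(p)\ge1$ such that the following holds with $\delta=C_1\log N/N$. For every convex $1$-Lipschitz $h:\mathbb R^p\to\mathbb R$, there is an sos-convex polynomial $P$ of degree at most $d$ with*

$$P\ge h\ \text{ on }\mathbb R^p,\qquad\int P\,dQ\le\int h^\delta\,dQ+N^{-2}.$$

*Proof.* Assume $h(0)=0$. We first replace $h$ by a quadratic plus a trigonometric polynomial. We then substitute $\varphi$ for the exponentials and correct the Hessian.

**Periodization.** Put $T=N^3R^2$ and

$$g(x)=\sup_{y\in2\pi T\mathbb Z^p}\Big\{h(x-y)-\frac{|x-y|^2}T\Big\},\qquad\tilde h(x)=g(x)+\frac{|x|^2}T .$$

The function $g$ is periodic and $|g|\le CT$. The function $\tilde h$ is convex, being the supremum of the convex functions $h(x-y)+(2\langle x,y\rangle-|y|^2)/T$.

The term with $y=0$ is $h(x)$. A term with $y\ne0$ exceeds $h(x)$ by at most $|y|(T+2|x|-|y|)/T$. This is negative when $|x|\le T$, because $|y|\ge2\pi T$. When $|x|>T$ it is at most $9|x|^2/(4T)$. Thus

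$$h\le\tilde h\le h+3|x|^2/T.\tag{4.3}$$

**Smoothing.** We use a Jackson kernel of high order. Put $r=\lceil3\log N\rceil$, $k_0=\lfloor\tau T/r\rfloor$ and $\omega=k_0/T$, so that $\tau/(2r)\le\omega\le\tau/r$. Let

$$D(t)=\Big(\frac1{k_0}\sum_{k=0}^{k_0-1}e^{ikt/T}\Big)^r .$$

On $[-\pi T,\pi T]$ we have $|D(t)|\le(\pi/(\omega|t|))^r$. For $|t|\le1/\omega$ we have $|D(t)|^2\ge0.9^r$.

Let $Z$ have independent coordinates, each with density proportional to $|D|^2$ on $[-\pi T,\pi T]$. With $\delta_0=2\pi/\omega$, the two estimates give
$$\mathbb E[Z_1^2;|Z_1|>\delta_0]\le2\pi\delta_0^2\,3^{-r}\le 2\pi\delta_0^2N^{-3}.$$
Choose $C_1$ so that $\delta\ge\sqrt p\,\delta_0$, and $N_0$ so that $\delta\le1$. Then
$$\mathbb E[|Z|;|Z|>\delta]\le CN^{-3},\qquad v:=\mathbb E|Z|^2\le C.$$

Set $F(x)=\mathbb E\tilde h(x-Z)$. Since $\mathbb EZ=0$, Jensen's inequality, (4.3) and $m_2\le R^2$ give

$$F\ge h,\qquad\int F\,dQ\le\int h^\delta\,dQ+CN^{-3}.\tag{4.4}$$

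The density of $Z$ has the form $|\sum_{\xi\in\Lambda}a_\xi e^{i\langle\xi,z\rangle}|^2$. Here $a_\xi\ge0$, $\Lambda\subset[0,\tau]^p\cap T^{-1}\mathbb Z^p$ and $|\Lambda|\le(\tau T)^p$. With $\mathcal V=(2\pi T)^p$, Parseval's identity and Cauchy–Schwarz give

$$\mathcal V\sum_\xi a_\xi^2=1,\qquad\mathcal V\Big(\sum_\xi a_\xi\Big)^2\le(\tau T)^p.\tag{4.5}$$

Write $\hat g(\zeta)=\int g(y)e^{-i\langle\zeta,y\rangle}dy$, the integral being over the torus $\mathbb R^p/2\pi T\mathbb Z^p$. Then

$$F(x)=\frac{|x|^2+v}T+\sum_{\xi,\eta\in\Lambda}a_\xi a_\eta\,\hat g(\xi-\eta)\,e^{i\langle\xi-\eta,x\rangle}.$$

**Substitution.** Let $\Phi_\zeta(x)=\prod_l\varphi(\zeta_lx_l)$, and define

$$P_0(x)=\frac{|x|^2+v}T+\operatorname{Re}\sum_{\xi,\eta}a_\xi a_\eta\,\hat g(\xi-\eta)\,\Phi_{\xi-\eta}(x).$$

Put
$$w=(1+\rho)^2-1,\qquad\Gamma(x)=w(|x|)\big(1+w(|x|)\big)^{p-1}.$$
Then $\Gamma$ is a polynomial in $|x|^2$ with nonnegative coefficients, of degree at most $d/2$ in $x$. By (4.1), (4.5) and $|\hat g|\le CT\mathcal V$,

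$$|P_0-F|\le CT(\tau T)^p\,\Gamma\quad\text{on }\mathbb R^p.\tag{4.6}$$

**The Hessian.** The distributional Hessian $\mathsf H$ of the convex function $\tilde h$ is a periodic measure with values in the positive semidefinite matrices. Its Fourier coefficients on the torus are
$$\hat{\mathsf H}(0)=(2\mathcal V/T)I,\qquad\hat{\mathsf H}(\zeta)=-\zeta\zeta^T\hat g(\zeta)\quad(\zeta\ne0).$$
Positivity implies $|\hat{\mathsf H}_{jk}(\zeta)|\le2\mathcal V/T$. The matrix

$$S(x)=\int\Big|\sum_\xi a_\xi\Phi_\xi(x)e^{-i\langle\xi,y\rangle}\Big|^2\mathsf H(dy)=\sum_{\xi,\eta}a_\xi a_\eta\,\hat{\mathsf H}(\xi-\eta)\,\Phi_\xi(x)\overline{\Phi_\eta(x)}$$

is an integral of sos-matrices of bounded degree, and hence is an sos-matrix.

Let $E=\nabla^2P_0-S$. Fix $j,k$, and let $\alpha=e_j+e_k$. For $\zeta=\xi-\eta$, define
$$U_l(t)=i^{-\alpha_l}\varphi^{(\alpha_l)}(\zeta_lt),\qquad W_l(t)=\varphi(\xi_lt)\overline{\varphi(\eta_lt)}.$$
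Differentiating $P_0$ gives

$$E_{jk}=\operatorname{Re}\sum_{\xi,\eta}a_\xi a_\eta\,\hat{\mathsf H}_{jk}(\xi-\eta)\Big(\prod_lU_l(x_l)-\prod_lW_l(x_l)\Big).\tag{4.7}$$

For $\xi=\eta$ we have $U_l\equiv1$. By (4.5), these terms account for the Hessian $2I/T$ of the quadratic part of $P_0$.

By (4.1), both $U_l(t)$ and $W_l(t)$ lie within $w(t)$ of $e^{i\zeta_lt}$. Telescope the difference in (4.7) into $p$ products of univariate polynomials. In each product one factor is bounded by $2w$ and the others by $1+w$. Moreover, for each $l$ the polynomial
$$\Gamma(x)-w(x_l)\prod_{l'\ne l}\big(1+w(x_{l'})\big)$$
has nonnegative coefficients in $x_1^2,\dots,x_p^2$, so it is sos. Lemma 2.2(a) and (4.5) now show that
$$CT^{-1}(\tau T)^p\,\Gamma\pm E_{jk}\quad\text{are sos.}$$

**Correction.** Let $\kappa=C_2T(\tau T)^p$, with $C_2=C_2(p)$ large, and set
$$P=P_0+\kappa(1+|x|^2)\Gamma .$$
Its degree is at most $d/2+2\le d$. By Lemma 2.2(b) and (c),

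$$\nabla^2P=S+(E+\kappa\Gamma I)+\kappa\big[\nabla^2\big((1+|x|^2)\Gamma\big)-\Gamma I\big]$$

is an sos-matrix. By (4.6), $F\le P\le F+2\kappa(1+|x|^2)\Gamma$.

Finally, $\Gamma\le2\rho(1+\rho)^{2p-1}$ with $\rho=\rho(|x|)$. Hölder's inequality, $m_4\le R^4$ and (4.2) give
$$\kappa\int(1+|x|^2)\Gamma\,dQ\le CN^{4p+3}R^{2p+4}(NR)^{-4p-7}\le CN^{-4}.$$
Together with (4.4), this proves the proposition. ∎

### 4.3. Likelihood convergence argument

The function $s=-\log f_Q$ need not be Lipschitz or even finite. The next lemma regularizes it at a cost that does not depend on $Q$. The covariance bound in its proof is a form of an estimate of Barber and Samworth (2021).

**Lemma 4.4.** *Suppose $\mu=0$, $\sigma(Q)=1$ and $0<\delta\le1$. Then*
$$h(x)=\inf_y\big\{s(y)+\delta^{-1}(|x-y|-\delta)_+\big\}$$
*is convex and $\delta^{-1}$-Lipschitz. It satisfies $h^\delta\le s$ and $\int e^{-h}\le1+C\delta$.*

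*Proof.* Only the last assertion needs proof. Let $\Sigma$ be the covariance of $f_Q$. Put $x'=\Sigma^{-1/2}x$ and
$$s'(x')=s(x)-\tfrac12\log\det\Sigma,\qquad h'(x')=h(x)-\tfrac12\log\det\Sigma.$$
By (F2), $s'(x')\ge A|x'|-B$. By Lemma 3.1 and the Gaussian bound on entropy,
$$\int s'(x')\,dQ(x)=\operatorname{Ent}(e^{-s'})\le\tfrac p2\log(2\pi e).$$
Hence $\int|x'|\,dQ\le C$. For a unit vector $v$ this gives $1\le\int|\langle v,x\rangle|\,dQ\le C|\Sigma^{1/2}v|$. Therefore $\|\Sigma^{-1/2}\|\le C$.

Let $\mathbb B$ be the unit ball and $K_t=\{s'\le t\}$. The set $\{h'<t\}$ is empty for $t\le-B$. For $t>-B$,
$$\{h'<t\}\subset K_t+C\delta(1+t+B)\mathbb B,\qquad K_t\subset A^{-1}(t+B)\mathbb B .$$
Steiner's formula and the monotonicity of intrinsic volumes give
$$\operatorname{vol}\{h'<t\}\le\operatorname{vol}K_t+C\delta(1+t+B)^p .$$
Integrating against $e^{-t}\,dt$ over $(-B,\infty)$ yields $\int e^{-h}=\int e^{-h'}\le1+C\delta$. ∎

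*Proof of Theorem 4.1(i).* Take $\delta$ from Proposition 4.3 and $h$ from Lemma 4.4. Apply the proposition to $\delta h$ and divide by $\delta$. We obtain an sos-convex $P\ge h$ of degree at most $d$ with
$$\int P\,dQ\le\int s\,dQ+N^{-2}/\delta\le-L(Q)+1/N.$$
Thus $J(P,Q)\le-L(Q)+1/N+C\delta$, as required. ∎

### 4.4. The lower bound

Fix an admissible $M$. In this subsection put $\nu_k=M_k/(16pM_{k-1})$. This sequence is nondecreasing and at least $1$. Log-convexity also gives

$$\sum_{k\le d}1/\nu_k\le16p\,N_d(M).\tag{4.8}$$

**Proposition 4.5.** *For every $N\ge N_0$ there is $Q\in\mathcal Q(M)$ with the following property. Whenever $\sum_{k\le d}1/\nu_k\le N$, every convex polynomial $P$ of degree at most $d$ satisfies*
$$J(P,Q)\ge-L(Q)+c\log N/N .$$

*Proof.* We take the vertices of a cube and add a faint tail. The best log-concave fit falls steeply outside the cube, but the tail prevents a polynomial from doing so.

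**The distribution.** Let
$$\Omega_d(t)=\prod_{k\le d}\max\Big(1,\frac t{8\nu_k}\Big),\qquad\Omega=\sup_d\Omega_d\in[1,\infty].$$
Let $\Theta$ be the probability measure on the first coordinate axis with density $|t|^{-3}/\Omega(|t|)$ on $|t|\ge1$, and with its remaining mass at the origin. Then
$$\int|t|\,d\Theta\le2,\qquad\int|t|^k\,d\Theta\le8^k\nu_1\cdots\nu_k.$$
Let $Q_0$ be uniform on $\{-1,1\}^p$, and set
$$Q=(1-\varepsilon)Q_0+\varepsilon\Theta,\qquad\varepsilon=N^{-2}.$$
This distribution is symmetric and has $\sigma(Q)\ge1/(2\sqrt p)$. Hence $m_k(Q)\le(16p)^k\nu_1\cdots\nu_k=M_k$. Testing with $s(x)=N(\|x\|_\infty-1)_+$ gives

$$-L(Q)\le p\log2+C/N.\tag{4.9}$$

Put $\gamma=\log N/N$. By (4.9), it suffices to prove $J(P,Q)\ge p\log2+c\gamma$. We may therefore suppose $J(P,Q)\le p\log2+\gamma$.

**The polynomial is small on the cube.** Symmetrizing $P$ does not increase $J$. So assume that $P$ is even and $P(0)=0$, which gives $P\ge0$. Let $b=\int P\,dQ_0$.

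A uniform point of $[-1,1]^p$ can be written as $\varrho Y$. Here $Y$ is uniform on the boundary, and $\varrho\in[0,1]$ is independent of $Y$ with mean $p/(p+1)$. Convexity gives $P(\varrho Y)\le\varrho P(Y)$. Rounding each coordinate of $Y$ randomly to $\pm1$, preserving its mean, shows that $\mathbb EP(Y)\le b$. By Jensen's inequality,

$$\int_{[-1,1]^p}e^{-P}\ge2^pe^{-pb/(p+1)}.\tag{4.10}$$

It follows that
$$\Big(\frac1{p+1}-\varepsilon\Big)b+\varepsilon\int P\,d\Theta\le\gamma .$$
For $N\ge N_0$ we conclude that $\int P\,d\Theta\le N^2$, and that $P\le2^pb\le N^{-1/2}$ on the cube.

**Growth along the axis.** Let $u(t)=P(te_1)$ and $a=4\nu_d$. The function $u$ is even and nondecreasing on $[0,\infty)$. For $1\le t\le a$ we have $\Omega(2t)=\Omega_d(2t)$, so
$$\Theta([t,2t])\ge\frac3{8t^2\,\Omega_d(2t)},\qquad\text{and hence}\qquad u(t)\le3N^2t^2\,\Omega_d(2t).$$
For $t>a$, use (2.1) and the identity $\Omega_d(2a)(2t/a)^d=\Omega_d(4t)$. Altogether,
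$$0\le u(t)\le3N^2(1+t^2)\,\Omega_d(4|t|)\qquad(t\in\mathbb R).$$

The function $\log\Omega_d(4|t|)$ vanishes on $[-2,2]$, and
$$\int_{\mathbb R}\frac{\log\Omega_d(4|t|)}{t^2}\,dt=\sum_{k\le d}\frac1{\nu_k}\le N .$$
For $|z|\le3/2$ and $|t|\ge2$ we have $|t-z|\ge|t|/4$. So (2.2) gives
$$|u(z)|\le19N^2e^{6N|\operatorname{Im}z|}\qquad(|z|\le3/2).$$
In particular, $|u|\le N^9$ on the disc $|z-1|\le\gamma$.

**Mass outside the cube.** Slit this disc along $[1-\gamma,1]$, where $|u|\le N^{-1/2}$. Let $\theta=10^{-3}$. The harmonic measure of the circle at the point $1+\theta\gamma$ is $(4/\pi)\arctan\sqrt\theta<1/19$. The two-constants theorem gives
$$u(1+\theta\gamma)\le N^{9/19}\,N^{-(1/2)(18/19)}=1 .$$

By convexity, $P\le1$ on the pyramid with apex $(1+\theta\gamma)e_1$ whose base is the facet $x_1=1$ of the cube. This pyramid has volume $2^{p-1}\theta\gamma/p$. Adding its contribution to (4.10) gives

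$$J(P,Q)\ge p\log2+\Big(\frac1{p+1}-\varepsilon\Big)b+\log\Big(1+\frac{\theta\gamma}{2ep}\Big)\ge p\log2+c\gamma .\qquad∎$$

*Proof of Theorem 4.1(ii) and (iii).* For $Q\in\mathcal Q(M)$ we have $N_d(Q)\ge N_d(M)$. The upper bounds therefore follow from (i) and (3.1). For the lower bound in (ii), apply Proposition 4.5 with $N=16pN_d(M)$, using (4.8).

If $\sum_kM_k^{-1/k}<\infty$, apply the proposition with $N=\max(N_0,\sum_{k\ge1}1/\nu_k)$. One distribution $Q$ then satisfies $\Delta_d(Q)\ge c\log N/N$ for all $d$. By Lemma 3.1,
$$\Delta_d(Q)=\operatorname{Ent}(f_{Q,d})-\operatorname{Ent}(f_Q).$$
Convergence in distribution would force this difference to zero by (F3), so it cannot occur. ∎

## 5. The Degree Needed for a Sample

Let $\mathcal E_n$ be the set of empirical measures of $n$ points, repetitions allowed, that belong to $\mathcal Q$. For an i.i.d. sample from $Q\in\mathcal Q$, write $\hat f_{n,d}=f_{Q_n,d}$. Call a sequence of degrees $d_n\ge2$ *consistent at $Q$* if $\|\hat f_{n,d_n}-f_Q\|_1\to0$ almost surely.

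**Theorem 5.1.** *Fix $p\ge1$.*

(i) *For $n\ge N_0$ and $d\ge2$,*
$$\sup_{Q\in\mathcal E_n}\Delta_d(Q)\ge c\min(1,n/d).$$
*If also $d\ge Cn$, then*
$$\sup_{Q\in\mathcal E_n}\Delta_d(Q)\le C\,\frac nd\log\frac dn .$$
*Thus the worst-case loss at degree $d_n$ tends to zero if and only if $d_n/n\to\infty$.*

(ii) *If $Q\in\mathcal Q$ and $\sum_km_k(Q)^{-1/k}=\infty$, then every sequence $d_n\to\infty$ is consistent at $Q$.*

(iii) *Let $\alpha\ge1$. A sequence $d_n$ is consistent at every $Q\in\mathcal Q$ with $\int|x|^\alpha dQ<\infty$ if and only if*
$$\liminf_n d_n/n^{1/\alpha}>0 .$$
*If this condition fails, there is such a $Q$ for which even convergence in probability fails.*

Part (ii) covers every log-concave $Q$, for which $f_Q$ is the true density. Part (iii) with $\alpha=1$ says that $d_n=n$ is consistent wherever the log-concave projection exists, and that no sequence $d_n=o(n)$ is.

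### 5.1. Worst-case samples

**Upper bound.** By John's theorem and affine invariance, assume that the convex hull of the sample contains $\mathbb B$ and lies in $p\mathbb B$. The sample has width at least $2$ in every direction, so $\sigma(Q)\ge2/n$. Also $|x-\mu|\le2p$ on the sample. Hence $N_d(Q)\ge d/(pn)$, and Theorem 4.1(i) applies.

**Lower bound.** Place one point at each of $\pm ne_1,\dots,\pm ne_p$, and the other $n-2p$ points at the origin. Let $P$ be a convex polynomial of degree at most $d$. Averaging over signed permutations of the coordinates does not increase $J$. So assume that $P$ is invariant under them and that $P(0)=0$.

Put $u(t)=P(te_1)$ and $\lambda=u(n)/n$. Convexity gives
$$0\le u(t)\le\lambda|t|\ \text{ on }[-n,n],\qquad P(x)\le u(\|x\|_1).$$
Let $s_\lambda=\lambda\|x\|_1$ on $\{\|x\|_1\le n\}$, and $s_\lambda=\infty$ elsewhere. Both $P$ and $s_\lambda$ have $Q$-integral $2p\lambda$. Therefore

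$$J(P,Q)\ge J(s_\lambda,Q)+\log\mathbb Ee^{\lambda Y-u(Y)}\ge J(s_\lambda,Q),\tag{5.1}$$

where $Y$ has density proportional to $t^{p-1}e^{-\lambda t}$ on $[0,n]$.

Up to a constant depending on $p$,
$$J(s_\lambda,Q)=2p\lambda+\log\int_0^nt^{p-1}e^{-\lambda t}dt.$$
Hence there is $C_3=C_3(p)\ge4$ such that, for $n\ge C_3$ and $\lambda\notin[1/C_3,C_3]$,
$$J(s_\lambda,Q)\ge J(s_1,Q)+1\ge-L(Q)+1.$$
In that case we are done.

Suppose instead that $\lambda\in[1/C_3,C_3]$. The polynomial $u(t)/t$ vanishes at zero and is bounded by $\lambda$ on $[-n,n]$. By Bernstein's inequality, its derivative is at most $2d\lambda/n$ on $[0,1]$. With $t_0=\min(1,n/(4d))$, we obtain $u(t_0)\le\lambda t_0/2$.

The function $\lambda t-u(t)$ is concave and vanishes at $n$, so it is at least $\lambda t_0/4$ on $[1,2]$. Since $\mathbb P(1\le Y\le2)\ge c$, (5.1) gives $J(P,Q)\ge-L(Q)+ct_0$. This proves (i). ∎

### 5.2. Consistency

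By (F1) and (3.1), it suffices to show that $\Delta_{d_n}(Q_n)\to0$ almost surely. Almost surely $Q_n\to Q$ in the $1$-Wasserstein distance, and hence $\sigma(Q_n)\to\sigma(Q)$.

In (ii), all moments are finite, so $N_D(Q_n)\to N_D(Q)$ almost surely for every fixed $D$. For large $D$, Theorem 4.1(i) gives
$$\limsup_n\Delta_{d_n}(Q_n)\le C\,\frac{\log N_D(Q)}{N_D(Q)}.$$
The right side tends to zero as $D\to\infty$.

For sufficiency in (iii), a finite $\alpha$-th moment implies $\max_{i\le n}|X_i|=o(n^{1/\alpha})$ almost surely. Therefore
$$N_{d_n}(Q_n)\ge\frac{d_n\,\sigma(Q_n)}{2\max_{i\le n}|X_i|}\to\infty ,$$
and Theorem 4.1(i) applies again. ∎

### 5.3. Failure below the threshold

Suppose $\liminf d_n/n^{1/\alpha}=0$. In this subsection constants may depend on $\alpha$ and on the distribution constructed. Choose $n_j\uparrow\infty$ so that $R_j:=2^{-j}n_j^{1/\alpha}$ satisfies $R_j\ge d_{n_j}$ and $R_j\to\infty$.

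**The distribution.** Since $\sum_jR_j^\alpha/n_j<\infty$, there is a random variable $Z\ge0$ with $\mathbb EZ=1$, $\mathbb EZ^\alpha<\infty$ and
$$\mathbb P(Z\ge t)\ge ct^{-\alpha-1}\quad(t\ge1),\qquad\mathbb P(Z\ge R_j)\ge c/n_j .$$
To construct it, take a small multiple of the sum of a Pareto law of index $\alpha+1$ and the measure $\sum_jn_j^{-1}\delta_{R_j}$. Put the remaining mass at the point that makes the mean equal to one.

Let $G$ have the Gamma$(p,1)$ law, and let $V$ be uniform on $\{\pm e_1,\dots,\pm e_p\}$, with $Z,G,V$ independent. Let $Q$ be the law of $ZGV$. Then $Q\in\mathcal Q$, and $Q$ has a finite $\alpha$-th moment.

We claim that $f_Q$ is the Laplace density $f=2^{-p}e^{-\|x\|_1}$. A sample from $f$ is $GU$, with $U$ uniform on the unit $\ell^1$ sphere and independent of $G$. Two applications of Jensen's inequality give
$$\int hf\le\mathbb Eh(GV)\le\int h\,dQ\qquad\text{for convex }h,$$
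with equality for $h=\|x\|_1$. Thus every log-concave density $g$ satisfies
$$\int\log g\,dQ\le\int f\log g\le\int f\log f=\int\log f\,dQ.$$
This proves the claim.

**The sample tails.** With probability bounded away from zero, a sample of size $n_j$ contains points beyond $R_j$ on both halves of the first axis. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability tending to one, the empirical and true tails of the first coordinate differ by at most $n_j^{-1/3}$. Let $\mathcal A_j$ be the intersection of these events, so that $\liminf_j\mathbb P(\mathcal A_j)>0$. On $\mathcal A_j$,

$$Q_{n_j}\{\pm x_1\ge t\}\ge ct^{-\chi}\qquad(1\le t\le R_j),\qquad\chi=3\alpha+3.\tag{5.2}$$

Indeed, the uniform deviation bound gives this when the lower bound $ct^{-\alpha-1}$ on the true tail is at least $2n_j^{-1/3}$. For larger $t\le R_j$, the empirical tail is at least $1/n_j$, which suffices.

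**A normal family.** Suppose that $\|\hat f_{n,d_n}-f\|_1\to0$ in probability. We can then choose one outcome in each $\mathcal A_j$, for large $j$, so that the resulting estimates $e^{-P_j}$ converge to $f$ in $L^1$.

By (F3) and Lemma 3.1, there is $B'$ such that $P_j\ge-B'$ and $\int P_j\,dQ_{n_j}\le B'$. Also $P_j\to\|x\|_1+p\log2$ almost everywhere, and hence everywhere by convexity.

Put $u_j(t)=P_j(te_1)+B'\ge0$. For each $t$, either $u_j(t)\le u_j(0)$, or $u_j\ge u_j(t)$ on the half-line beyond $t$. The sample lies on the coordinate axes, so (5.2) gives
$$u_j(t)\le C(1+t^2)^{\chi/2}\qquad(|t|\le R_j).$$
For $|t|>R_j$, (2.1) gives the same bound multiplied by $(2|t|/R_j)^{d_{n_j}}$. Since $d_{n_j}\le R_j$, (2.2) yields
$$|u_j(z)|\le C(1+|z|)^\chi e^{5|\operatorname{Im}z|}\qquad(|z|\le R_j/2).$$

By Montel's theorem, a subsequence of $u_j$ converges to an entire function. On the real line the limit is $|t|$ plus a constant, which is impossible. This completes the proof of Theorem 5.1. ∎

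## 6. Conclusion

In fixed dimension and under admissible moment bounds, the partial Carleman sum determines the worst-case cost of replacing log-concavity by log-sos-concavity. The same order holds for arbitrary convex polynomials, so the semidefinite certificate costs at most a constant factor in this worst case.

The lower bound in Theorem 4.1 concerns a moment class, and an individual distribution may do better. Theorem 5.1(i) identifies the threshold for uniform convergence, but its two bounds differ by a factor $\log(d/n)$. We have not tracked the dependence of the constants on $p$. Our results concern exact optimizers and do not address the convergence of a particular algorithm.

## References

[1] Barber, R. F. and Samworth, R. J. (2021). "Local continuity of log-concave projection, with applications to estimation under model misspecification," *Bernoulli* 27.

[2] Bondarenko, A., Prymak, A. and Shevchuk, I. (2026). "Convex polynomial approximation on the unit ball," arXiv:2611.21329.

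[3] Cule, M. and Samworth, R. (2010). "Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density," *Electronic Journal of Statistics* 4.

[4] Cule, M., Samworth, R. and Stewart, M. (2010). "Maximum likelihood estimation of a multi-dimensional log-concave density," *Journal of the Royal Statistical Society, Series B* 72.

[5] Curmei, M. and Hall, G. (2020). "Shape-constrained regression using sum of squares polynomials," arXiv:2004.03853.

[6] Dümbgen, L., Samworth, R. and Schuhmacher, D. (2011). "Approximation by log-concave distributions, with applications to regression," *Annals of Statistics* 39.

[7] Gammer, F. (2026). "Sum-of-squares rank-one convexity: a semidefinite approach to Morrey's problem," arXiv:2611.35338.

[8] Helton, J. W. and Nie, J. (2010). "Semidefinite representation of convex sets," *Mathematical Programming* 122.

[9] Hu, W., Cytrynbaum, M. and Choe, Y. J. (n.d.). "Maximum likelihood estimation of a multi-dimensional log-concave density through SOS-convexity," manuscript.

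[10] Kim, A. K. H. and Samworth, R. J. (2016). "Global rates of convergence in log-concave density estimation," *Annals of Statistics* 44; arXiv:1404.2298.

[11] Koehler, F. and Wu, B. (2025). "Constructive approximation under Carleman's condition, with applications to smoothed analysis," arXiv:2512.04371.

[12] Koosis, P. (1988). *The Logarithmic Integral I*, Cambridge University Press.

[13] Lasserre, J. B. and Netzer, T. (2007). "SOS approximations of nonnegative polynomials via simple high degree perturbations," *Mathematische Zeitschrift* 256.

[14] Mergelyan, S. N. (1956). "Weighted approximation by polynomials," *Uspekhi Matematicheskikh Nauk* 11.

[15] Shvedov, A. S. (1982). "Coconvex approximation of functions of several variables by polynomials," *Mathematics of the USSR-Sbornik* 43.
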